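# An Optimal General Framework for Per-record Differential Privacy on Dynamic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-record differential privacy (PrDP) lets the privacy budget of a record depend on its content and keeps that budget secret. Chen, Sun, Xu and Dong showed how to convert any differentially private mechanism into a PrDP one. The converted mechanism omits a few records and runs at a constant fraction of the smallest budget present. Their theorem covers one release on a static dataset, and they left dynamic data open.

We extend the theorem to unbounded streams of insertions and deletions, with error governed by the smallest budget in the *current* dataset $D_t$. The static theorem is the one-step case. Over $T$ single updates, of which $d$ are deletions, each answer omits $O((\log T+\log^2(2+d))/\varepsilon_{\min}(D_t))$ records when budgets are at most one. We prove that no general framework can omit asymptotically fewer. The main ingredient is a new lower bound: privately testing online whether a fully dynamic dataset is empty is as hard as counting it. We also show that nothing needs to be omitted when the base mechanism can report its own error. This removes the bias term of the static theorem for such mechanisms.

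## 1 Introduction

*Differential privacy* (DP) limits the influence of each record on a released answer by one parameter, the budget $\varepsilon$. A single budget is often a poor fit. A bank, for instance, may owe more protection to a very large account than to an ordinary one. *Per-record DP* (PrDP) [2, 18] fixes a public function $\mathcal E$ with values in $[\check\varepsilon,\hat\varepsilon]$ and gives record $r$ the budget $\mathcal E(r)$. The budgets that occur in a dataset are then as sensitive as the records themselves.

Running a DP mechanism at budget $\check\varepsilon$ is always safe, but $\check\varepsilon$ can be far below $\varepsilon_{\min}(D)$, the smallest budget in the dataset $D$. Chen, Sun, Xu and Dong [6, Theorem 6.1] avoid this loss. From any DP mechanism $\mathcal M$ for a query $Q$, they build a PrDP mechanism that satisfies, with probability at least $1-\beta$,

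$$
|\widetilde Q(D)-Q(D)|\le \underbrace{|Q(D)-Q(D')|}_{\rm I}+\underbrace{\mathrm{Err}_{\mathcal M}\big(D',\varepsilon_{\min}(D)/4,\beta/2\big)}_{\rm II}. \tag{1}
$$

Here $D'$ omits $O\big(\frac1{\varepsilon_{\min}(D)}\log\frac{\log(\hat\varepsilon/\check\varepsilon)}{\beta}\big)$ records of $D$.

This result assumes that the data never change and that only one answer is released. Its authors name this as a limitation and ask for a dynamic version. When accounts open and close, two difficulties appear.

**Challenge 1 (Utility).** The smallest budget moves in both directions. Once the last very large account closes, accuracy should recover. The mechanism must therefore keep deciding whether sensitive records are present, and each such record pays for all of these decisions from one small budget.

**Challenge 2 (Privacy).** A black-box streaming mechanism cannot change its budget in mid-run. Restarting it charges the surviving records again, and the number of restarts can grow with the length of the stream.

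**Problem Statement.** Can a guarantee of the form (1) hold at every step of a dynamic dataset, and how many records must it omit?

### 1.1 Our Results

We give such a guarantee and determine the number of omitted records up to a constant factor. Table 1 summarizes the bounds.

| Setting | Chen et al. [6] | Upper bound (ours) | Lower bound (ours) |
|---|---|---|---|
| Static | $O(\log\log\frac{\hat\varepsilon}{\check\varepsilon})$ | $O(\log\log\frac{4\hat\varepsilon}{\varepsilon_{\min}(D)})$ | |
| Insertions only | N.A. | $O(\log T)$ | $\Omega(\log T)$ |
| At most $d$ deletions | N.A. | $O(\log T+\log^2(2+d))$ | $\Omega(\log T+\log^2(2+d))$ |
| Fully dynamic | N.A. | $O(\log^2T)$ | $\Omega(\log^2T)$ |

*Table 1. Omitted records, in units of $1/\varepsilon_{\min}(D_t)$, at constant failure probability. The dynamic rows assume $T$ steps, at most one update per step, and $\hat\varepsilon\le1$.*

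- **A general framework for dynamic PrDP.** Theorem 6.1 proves (1) at all times simultaneously, for any query, base mechanism and budget function. It allows batched updates and needs no advance bound on time or on the number of deletions. The number of omitted records is bounded independently of $\check\varepsilon$. Taking $T=1$ gives the theorem of [6].

- **No bias for mechanisms that certify their error.** Chen et al. argue informally that the right side of (1) is usually comparable to the error of $\mathcal M$ on $D$ itself. Theorem 6.3 proves a bound of this kind, without term I, whenever $\mathcal M$ can report a confidence radius. This includes every mechanism with a data-independent error bound, static or dynamic.

- **Optimality.** Theorem 7.5 proves the lower bounds in Table 1. They hold for every PrDP mechanism, black-box or not, with only two distinct budgets, and with any constant in place of $4$. They follow from Theorem 7.1, a tight lower bound for testing emptiness.

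## 2 Related Work

Non-uniform budgets were studied by Alaggan et al. [2] and Jorgensen et al. [15]. Seeman et al. [18] formalized budgets that depend on record values, and Chaudhuri and Courtade [5] study hidden budgets that are correlated with the data. The closest work is [6]. We use its partition of records by budget and its rule of keeping all domains down to the most sensitive heavy one. Ding, Chen and Dong [7] give a related framework for simultaneous record-level and user-level budgets. Both frameworks are static.

Continual observation and the binary tree counter are due to Dwork et al. [9] and Chan et al. [4]. Dwork et al. [10] improve the counter on sparse streams by partitioning time privately. Qiu and Yi [17] study fully dynamic data under a uniform budget. The counter in Section 5 combines these known techniques. Dong, Luo and Yi [8] start new instances of a mechanism as a privately tracked contribution bound doubles, which is related to our use of geometrically spaced copies. Section 6.2 uses Lepski's method [16] in the form of intersecting confidence intervals [13].

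Bairaktari, Dahl and Larsen [3] and Harrison and Leeman [14] recently proved that pure-DP continual counting has maximum error $\Omega(\log^2T/\varepsilon)$. This does not give the bound we need. Counting is already that hard without deletions, whereas emptiness can then be tested with gap $O(\log T/\varepsilon)$. Like those works, we use a potential that telescopes along a tree and an attack that locates a planted change (see also [12]). Our new ingredient is a distribution of streams that return to the empty dataset at every scale, and on which an online mechanism cannot recognize the planted change in time.

## 3 Preliminary

### 3.1 Notation

Logarithms are base two, except for $\ln$. Time runs over $t=1,\dots,T$, where $T=\infty$ is allowed. A *stream* $S$ is a multiset of entries $(r,s,e)$ with $1\le s<e\le\infty$. Such an entry inserts record $r$ at time $s$ and deletes it at time $e$. Each step has finitely many updates.

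The current dataset $D_t$ consists of the records whose entries have $s\le t<e$. We write $d_t$ for the number of deletions up to time $t$. A stream is *unit-rate* if each step has at most one update. A static dataset is the case $T=1$.

Streams are fixed in advance and mechanisms are *online*. At time $t$, a mechanism sees the updates of that step and then answers. In particular, it does not learn $e$ before time $e$. Our results hold whether a deletion identifies its entry or only its record.

### 3.2 DP Basics

Write $S\sim_rS'$ if one stream is obtained from the other by adding one entry with record $r$. The *privacy loss* of a mechanism on $(S,S')$ is the least $a$ such that the probabilities of any event under $S$ and $S'$ differ by a factor of at most $e^a$. Events may involve any finite prefix of the answers. A mechanism is $\varepsilon$-DP if its loss is at most $\varepsilon$ on all neighboring pairs.

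We use the following standard facts [11].

- Losses add under adaptive composition, and post-processing does not increase them.
- Adding $\mathrm{Lap}(b)$ noise to a value that changes by at most one has loss at most $1/b$.
- $\Pr[|\mathrm{Lap}(b)|>bx]=e^{-x}$.
- An $\varepsilon$-DP mechanism has loss at most $m\varepsilon$ on streams that differ in $m$ entries (group privacy).

A *base mechanism* for a real-valued query $Q$ is a family of $\varepsilon$-DP online mechanisms $\mathcal M(S,\varepsilon,\beta)$. With probability at least $1-\beta$, its answers satisfy

$$
|y_t-Q(D_t)|\le\mathrm{Err}_{\mathcal M}(S,t,\varepsilon,\beta)\quad\text{for all }t.
$$

The error bound may depend on the stream arbitrarily. We take it to be non-increasing in $\varepsilon$ and in $\beta$.

### 3.3 Per-record Differential Privacy

**Definition 3.1.** A mechanism is *$\mathcal E$-PrDP* if its loss on every pair $S\sim_rS'$ is at most $\mathcal E(r)$.

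For $T=1$ this is the definition in [6]. We abbreviate $\varepsilon_t=\varepsilon_{\min}(D_t)$, with $\varepsilon_{\min}(\emptyset)=\hat\varepsilon$.

Let $K=\lfloor\log(\hat\varepsilon/\check\varepsilon)\rfloor+1$. For $1\le i\le K$, put

$$
\theta_i=2^{-i}\hat\varepsilon,\qquad \mathcal X_i=\{r:\theta_i<\mathcal E(r)\le2\theta_i\}.
$$

These *domains* partition the records, and larger indices are more sensitive. Let $S^{i}$ be the substream with records in $\mathcal X_i$, and let $S^{\le i}=S^1\cup\dots\cup S^i$. Define $j_t$ by $\theta_{j_t}<\varepsilon_t\le2\theta_{j_t}$. Then $j_t\le\log(2\hat\varepsilon/\varepsilon_t)$, and all domains beyond $j_t$ are empty at time $t$.

## 4 Straw-man Framework

Two direct uses of the static framework show what a dynamic one needs.

**Recomputing at every step.** Applying (1) to each $D_t$ and composing leaves a $1/T$ share of the budget for each answer. The bound on omitted records grows by a factor of $T$, and so does the error of a typical base mechanism.

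**Lowering a single threshold.** One could restart $\mathcal M$ with a smaller budget whenever a more sensitive domain becomes heavy. The budgets decrease geometrically, so their sum is bounded. However, one burst of sensitive records then spoils all later answers, even after those records are deleted. Restarting with a larger budget when they leave destroys the geometric sum.

We will keep old runs alive and return to them. What remains is to decide, at each step, which domains are empty.

## 5 A First Building Block: Testing Emptiness

In this section all records have the same budget $\varepsilon$. Let $c_t=|D_t|$. We want to label each step *light* or *heavy* so that:

(i) every step with $c_t=0$ is light;

(ii) at every light step, $c_t$ is small.

We cut time into segments that contain many updates each, and run a tree counter over the segments. Its error depends on the number of updates, which is $c_t+2d_t$. If most updates are insertions, the count itself soon exceeds this error. The tree error therefore matters for (ii) only when there are many deletions.

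Number the segments $1,2,\dots$, and let *epoch* $p\ge1$ consist of segments $2^{p-1},\dots,2^p-1$. Each epoch carries a complete binary tree with $p$ layers. A node stores the number of insertions minus the number of deletions in its segments, plus independent $\mathrm{Lap}(pb)$ noise. If segment $q$ lies in epoch $p$, the first $q$ segments are a disjoint union of at most $2p$ nodes: the earlier roots and at most $p$ nodes of the current tree.

> **Algorithm 1: Emptiness Test $(\varepsilon,\beta)$**
>
> Set $b=8/\varepsilon$ and $\lambda_t=b\ln(8t^2/\beta)$. Let all $\eta_t,\zeta_t$ be independent $\mathrm{Lap}(b)$ variables. At time $t$:
>
> 1. Let $s$ be the first step of the open segment, and let $u$ be the number of updates in $[s,t]$. If $u+\eta_t\ge3\lambda_t+\zeta_s$, close the segment. The next one starts at $t+1$.
> 2. Let $q$ be the number of closed segments, and let $p=\lceil\log(q+1)\rceil$. Let $\tilde c_t$ be the sum of the nodes that cover these segments.
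> 3. Set $R_t=2bp\,(3p+\ln(1/\beta))+5\lambda_t$. Answer *heavy* if $\tilde c_t>R_t$, and *light* otherwise.

For privacy, the probability of a given segmentation of $[1,t]$ is a product with one factor per segment. One additional update affects one factor, in which each value of $u$ changes by at most one. We use the usual sparse vector argument. Increasing $\zeta_s$ by one preserves every decision not to close. Increasing the closing step's $\eta$ by two then preserves the decision to close. The factor therefore changes by at most $e^{3/b}$.

Given the segmentation, the update changes at most $p$ nodes of noise scale $pb$, which costs a further $1/b$. An entry makes at most two updates, so the total loss is at most $8/b=\varepsilon$. This holds even if $\tilde c_t$ and $R_t$ are released.

For utility, we have the following bound.

**Theorem 5.1.** *With probability at least $1-\beta$, the following hold for all $t$. First, $|\tilde c_t-c_t|\le R_t$, so a step with $c_t=0$ is light. Second, at a light step,*

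$$
c_t=O\left(\frac{\log(2t/\beta)+L\,(L+\log(1/\beta))}{\varepsilon}\right),\qquad L=\log(2+\varepsilon d_t).
$$

*Proof.* The bounds $|\eta_t|,|\zeta_t|\le\lambda_t$ hold for all $t$, except with probability at most $\sum_t\beta/(4t^2)<\beta/2$. When they hold, every closed segment has at least $\lambda_1$ updates, and a segment left open at time $t$ has fewer than $5\lambda_t$.

A Laplace variable $\xi$ of scale at most $pb$ satisfies $\mathbb E e^{\pm\xi/(2pb)}\le4/3$. Hence, for a fixed $q$ in epoch $p$, the total noise in the covering nodes exceeds $2bp(3p+\ln(1/\beta))$ in absolute value with probability at most $2(4/3)^{2p}e^{-3p}\beta$. Epoch $p$ has $2^{p-1}$ segments, so the sum over all $q$ is at most

$$
\beta\sum_{p\ge1}\left(\frac{32}{9e^3}\right)^p<\frac\beta2 .
$$

Outside these failure events, $|\tilde c_t-c_t|\le R_t$ for all $t$.

At a light step we then have $c_t\le2R_t$. Also $q\le(c_t+2d_t)/\lambda_1$, where $\lambda_1\ge16/\varepsilon$.

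If $c_t\le d_t$, then $q\le\varepsilon d_t$ and $p\le2L$, which gives the claim.

If $c_t>d_t$, put $y=c_t/\lambda_1$. Then $p\le1+\log(1+3y)$, so $6p^2\le y/2+C$ for an absolute constant $C$. Since $2bp(3p+\ln(1/\beta))\le3p^2\lambda_1$, we obtain

$$
c_t\le6p^2\lambda_1+10\lambda_t\le c_t/2+C\lambda_1+10\lambda_t .
$$

Thus $c_t=O(\lambda_t)$. ∎

## 6 A General Framework for Dynamic PrDP

### 6.1 Arbitrary Base Mechanisms

Each domain gets one emptiness test and at most one copy of the base mechanism. Copy $i$ reads $S^{\le i}$ with a budget proportional to $\theta_i$. It is never restarted, so switching between copies any number of times has no further cost.

Let $\gamma\in(0,1)$ be the share of the budget given to the tests. Put $\kappa=4(1-2^{-T})$, so that $\kappa=2$ for one release and $\kappa=4$ for an unbounded stream.

> **Algorithm 2: Dynamic PrDP Framework $(\mathcal E,\mathcal M,\beta,\gamma)$**
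>
> For each $i$, run Algorithm 1 on $S^i$ with budget $\gamma\theta_i$ and failure probability $\beta/(6i(i+1))$. At time $t$:
>
> 1. Let $\ell_t$ be the largest $i$ whose test answers *heavy*, or $1$ if there is none.
> 2. If copy $i=\ell_t$ does not exist yet, create it and replay $S^{\le i}$ to it from time $1$. Give it budget $a_i=2(1-\gamma)\theta_i/\kappa$. If it is the $n$-th copy created, give it failure probability $\beta/(2n^2)$.
> 3. Bring all existing copies up to time $t$. Release the answer $\widetilde Q_t$ of copy $\ell_t$.

All tests and copies use independent randomness.

For privacy, consider an entry whose record $r$ lies in $\mathcal X_j$. It affects only test $j$, at a loss of at most $\gamma\theta_j$. The answers of the tests determine which copies are created and with which parameters. There are at most $T$ copies, and the entry affects only those with $i\ge j$. Their budgets sum to at most

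$$
\frac{2(1-\gamma)}{\kappa}\,\theta_j\sum_{n=0}^{T-1}2^{-n}=(1-\gamma)\theta_j .
$$

The total loss is at most $\theta_j<\mathcal E(r)$.

To state the utility guarantee, define

$$
L_t=\log(2+\varepsilon_td_t),\qquad B_t=\log\frac{2\log(2\hat\varepsilon/\varepsilon_t)}{\beta},\qquad \beta_t=\frac{\beta}{2\min(t,K)^2}.
$$

**Theorem 6.1.** *For every budget function $\mathcal E$, base mechanism $\mathcal M$, and $\beta,\gamma\in(0,1)$, Algorithm 2 is $\mathcal E$-PrDP. On every stream, with probability at least $1-\beta$, the following holds for all $t$. There is a substream $S'\subseteq S$, depending on $t$ and with current dataset $D'_t$, such that*

$$
|\widetilde Q_t-Q(D_t)|\le\underbrace{|Q(D_t)-Q(D'_t)|}_{\rm I}+\underbrace{\mathrm{Err}_{\mathcal M}\Big(S',t,\frac{(1-\gamma)\varepsilon_t}{\kappa},\beta_t\Big)}_{\rm II} \tag{2}
$$

*and*

$$
|D_t\setminus D'_t|=O\left(\frac{\log t+L_t(L_t+B_t)}{\gamma\,\varepsilon_t}\right). \tag{3}
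$$

*Proof.* Privacy was shown above. All tests satisfy Theorem 5.1, except with probability at most $\beta/6$. Conditioned on the answers of the tests, each copy runs on a fixed stream with fixed parameters. So all copies meet their error bounds, except with probability at most $\sum_n\beta/(2n^2)<5\beta/6$. Assume that nothing fails.

Fix $t$, and write $j=j_t$, $\ell=\ell_t$ and $S'=S^{\le\ell}$. The domains beyond $j$ are empty and hence light, so $\ell\le j$. It follows that

$$
a_\ell\ge a_j\ge(1-\gamma)\varepsilon_t/\kappa .
$$

At most $\min(t,K)$ copies exist at time $t$, so the failure parameter of copy $\ell$ is at least $\beta_t$. The triangle inequality and the monotonicity of $\mathrm{Err}_{\mathcal M}$ give (2).

The omitted records lie in the domains $\ell<i\le j$, all of which are light. For $i=j-n$ we have

$$
\frac1{\theta_i}\le\frac{2^{1-n}}{\varepsilon_t},\qquad \log(2+\gamma\theta_id_t)\le L_t+n\le(n+1)L_t,\qquad \log\frac{6i(i+1)}\beta=O(B_t).
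$$

By Theorem 5.1, domain $i$ currently contains

$$
O\left(2^{-n}(n+1)^2\cdot\frac{\log t+L_t(L_t+B_t)}{\gamma\varepsilon_t}\right)
$$

records. Summing over $n\ge0$ gives (3). ∎

**The static case.** For $T=1$ we have $L_1=1$, $\kappa=2$ and $\beta_1=\beta/2$. With $\gamma=1/2$, inequality (2) is exactly (1). The number of omitted records is $O(B_1/\varepsilon_{\min}(D))$, which is the bound of [6] with $\varepsilon_{\min}(D)$ in place of $\check\varepsilon$.

On unit-rate streams, the doubly logarithmic term disappears altogether.

**Corollary 6.2.** *For constant $\beta$ and $\gamma$, $\hat\varepsilon\le1$, and a unit-rate stream, Theorem 6.1 holds with*

$$
|D_t\setminus D'_t|=O\big((\log t+\log^2(2+d_t))/\varepsilon_t\big).
$$

*Proof.* If $\varepsilon_tt\le1$, then $|D_t|\le t\le1/\varepsilon_t$. Otherwise $B_t=O(\log 2t)$. If $\varepsilon_td_t\le1$, then $L_t\le2$ and (3) gives the claim. If $\varepsilon_td_t>1$, then both $L_t$ and $B_t$ are $O(\log(2+d_t))$. ∎

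### 6.2 Removing the Bias Term

Say that $\mathcal M$ *certifies its error* if its private output at each step also includes a radius $\rho_t\ge0$ such that, with probability at least $1-\beta$,

$$
|y_t-Q(D_t)|\le\rho_t\le\mathrm{Err}_{\mathcal M}(S,t,\varepsilon,\beta)\quad\text{for all }t .
$$

If the error bound does not depend on $S$, the bound itself can serve as $\rho_t$. For such mechanisms the copies can check one another, and no tests are needed.

> **Algorithm 3: Framework for Certified Errors $(\mathcal E,\mathcal M,\beta)$**
>
> For each $i$, run $\mathcal M\big(S^{\le i},\theta_i/2,\beta/(i(i+1))\big)$. At time $t$, let $I_i$ be the closed interval given by the answer and radius of copy $i$. Find the least $\ell$ for which $\bigcap_{i=\ell}^KI_i$ is nonempty, and release its midpoint.

For privacy, a record in $\mathcal X_j$ has loss at most $\sum_{i\ge j}\theta_i/2<\theta_j$.

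**Theorem 6.3.** *If $\mathcal M$ certifies its error, Algorithm 3 is $\mathcal E$-PrDP. With probability at least $1-\beta$, for all $t$,*

$$
|\widetilde Q_t-Q(D_t)|\le2\,\mathrm{Err}_{\mathcal M}\Big(S^{\le j_t},\,t,\,\frac{\varepsilon_t}4,\,\frac{\beta}{j_t(j_t+1)}\Big).
$$

*The current dataset of $S^{\le j_t}$ is all of $D_t$. In particular, for $T=1$ the error bound is evaluated on the input dataset itself.*

*Proof.* With probability at least $1-\beta$, all copies meet their guarantees. Every copy $i\ge j_t$ has current dataset $D_t$, so $Q(D_t)\in I_i$ for all such $i$. Hence $\ell\le j_t$, and both $\widetilde Q_t$ and $Q(D_t)$ lie in $I_{j_t}$. Finally, copy $j_t$ has budget $\theta_{j_t}/2\ge\varepsilon_t/4$. ∎

**Basic counting.** The pair $(\tilde c_t,R_t)$ of Algorithm 1 is a counter that certifies its error. Since $q\le t$, we have $R_t=O(\log(2t)\log(2t/\beta)/\varepsilon)$. Theorem 6.3 gives PrDP error $O(\log(2t)(\log t+B_t)/\varepsilon_t)$. In the setting of Corollary 6.2, clamping the answer to $[0,t]$ makes this $O(\log^2(2t)/\varepsilon_t)$. This matches the optimal dependence on time for a single public budget [3, 14].

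**Sum estimation.** For sums of values in $[0,U]$, one wants an error bound that depends on the values present rather than on $U$. Theorem 6.1 accepts any such base mechanism. Term I is at most the largest value in $D_t$ times the bound (3).

## 7 Optimality of the Framework

Let $\mathcal S(T,d)$ be the set of unit-rate streams with $T$ steps and at most $d$ deletions. We first show that Algorithm 1 is optimal, and then that every general framework must contain such a test.

### 7.1 A Lower Bound for Testing Emptiness

Fix $g\ge0$. A test makes a *mistake* at time $t$ if it answers *heavy* when $c_t=0$, or *light* when $c_t>g$. It has *gap $g$* on $\mathcal S(T,d)$ if, on each stream in this set, it makes no mistake with probability at least $2/3$.

**Theorem 7.1.** *There is an absolute constant $C_0$ such that the following holds for $\varepsilon\le1$, $\varepsilon T\ge C_0$ and $0\le d\le T$. Every online $\varepsilon$-DP test with gap $g$ on $\mathcal S(T,d)$ satisfies*

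$$
g=\Omega\left(\frac{\log(\varepsilon T)+\log^2(2+\varepsilon d)}{\varepsilon}\right).
$$

*This holds even if all entries carry the same record.*

The first term comes from a standard packing argument. For the second, we arrange time in a tree of height $h$ and plant $m$ permanent entries at a random leaf. At each node we look at the largest count that the test calls light. If $g\ll mh$, this quantity is constant along most edges of any path. Comparing siblings then gives information about the location of the planted entries at many levels, which forces $\varepsilon m=\Omega(h)$.

A test could try to escape by treating the planted entries specially. To prevent this, the stream contains temporary groups of entries that look exactly like the planted group until they are deleted.

**The hard streams.** Take a complete $4$-ary tree of height $h$. The children of $v$ are $v1,v2,v3,v4$, from left to right. The leaves, in order, receive $2m$ consecutive time steps each. The $m$-th step of a leaf is its *query time*.

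For leaves $x\le y$, the *block* $[x,y]$ consists of $m$ entries. Its $i$-th entry is inserted at step $i$ of $x$ and deleted at step $m+i$ of $y$. The entries of the block $[x,\infty]$ are never deleted.

*Mark* each internal node independently with probability $1/2$. A *walk* moves down the tree until it reaches a leaf. From a marked node $v$ it moves to $v1$. From an unmarked node it moves to a uniformly random child. All walks below are independent given the marks.

- For each marked $v$, run a walk from $v2$, and let $x_v$ be its endpoint. The *block of $v$* runs from $x_v$ to the last leaf of $v3$. Let $X$ be the union of these blocks.
- Run one more walk $v_0,v_1,\dots,v_h$ from the root, called the *main walk*. Let $X^+=X\cup[v_h,\infty]$.

Let $Y$ and $Y^+$ be the answers of the test on $X$ and $X^+$. For $Z\in\{X,X^+\}$, let $H_Z(x)$ be the number of blocks of $Z$ that cover leaf $x$. The count at the query time of $x$ is $mH_Z(x)$.

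**Lemma 7.2.** *Both streams are unit-rate. If the main walk visits an internal node $v$, then the block of every marked proper ancestor of $v$ starts after the last leaf of $v$, and the first leaf of $v1$ has $H_X=0$.*

*Proof.* The block of $v$ ends at the leaf with address $v34\cdots4$, and this address determines $v$. So no two blocks end at the same leaf.

The block of a marked node $v$ starts below $v2$, whereas any walk through $v$ continues to $v1$. Hence neither the planted block nor the block of a proper ancestor of $v$ starts at $x_v$. Two nodes whose blocks start at the same leaf are both ancestors of that leaf, so one is an ancestor of the other. It follows that no two blocks start at the same leaf, and both streams are unit-rate.

If the main walk visits $v$ and $u$ is a marked proper ancestor of $v$, then $v$ lies in the subtree of $u1$. The block of $u$ starts in the subtree of $u2$, which comes later. Finally, a leaf can be covered only by blocks of its ancestors, and no node's block covers that node's first leaf. This proves the last claim. ∎

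**The statistic.** Put $J=\lfloor g/m\rfloor$. For a stream $Z$ and any answer sequence $y$, define

$$
\Phi_{Z,y}(v)=\max\{H_Z(x):\ x\text{ is a leaf of }v,\ \ H_Z(x)\le J,\ \ y\text{ is light at the query time of }x\},
$$

with $\max\emptyset=-1$. This is an integer in $[-1,J]$, and it does not increase from a parent to a child. It therefore *drops*, meaning strictly decreases, at most $J+1$ times along any path.

For each unmarked internal node $v$, *flag* one child:

$$
v2\ \text{ if }\ \Phi_{X,y}(v3)\ge\Phi_{X,y}(v1),\qquad v4\ \text{ otherwise}.
$$

The flags always use the heights of $X$, whichever stream produced $y$. Let $N(y)$ be the number of steps in which the main walk moves to a flagged child. We show that $N(Y)$ is rarely small, while $N(Y^+)$ is often small.

**Lemma 7.3.** $\Pr[N(Y)\le h/32]\le e^{-h/50}$.

*Proof.* Let $V$ be the number of unmarked nodes among $v_0,\dots,v_{h-1}$. Condition on the marks, $X$ and $Y$. The flags are then fixed, while the choices of the main walk remain uniform. At each unmarked node the walk takes the flagged child with probability $1/4$. Since $\frac87(\frac34+\frac14\cdot\frac12)=1$, induction over the steps gives

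$$
\mathbb E\big[2^{-N(Y)}(8/7)^V\big]=1 .
$$

Without conditioning, the walk meets a fresh mark at each step, so $V\sim\mathrm{Bin}(h,1/2)$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\,2^{-N(Y)/2}\le\big(\mathbb E(7/8)^V\big)^{1/2}=(15/16)^{h/2}\le e^{-h/32}.
$$

By Markov's inequality, the probability in the lemma is at most $2^{h/64}e^{-h/32}\le e^{-h/50}$. ∎

**Lemma 7.4.** *Let $G$ be the event that $Y^+$ contains no mistake on $X^+$. Then $\mathbb E[N(Y^+)\mathbf 1_G]\le J+1$.*

*Proof.* We compare the *planted experiment* $(X^+,Y^+)$ with the *plain experiment* $(X,Y)$. Fix an internal node $v$ at depth $i$, and condition throughout on $v_i=v$. This event depends only on the marks of the proper ancestors of $v$ and on the main walk's choices at those nodes. We claim that

$$
\Pr[G\text{ holds and }v_{i+1}\text{ is flagged under }Y^+]\le\Pr[\Phi_{X,Y}(v)>\Phi_{X,Y}(v_{i+1})]. \tag{4}
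$$

Averaging (4) over $v$ and summing over $i$ proves the lemma, since there are at most $J+1$ drops.

Let $\tau$ be the query time of the last leaf of $v3$. The *history* of an experiment consists of its updates and answers up to time $\tau$. Because the test is online, the law of these updates determines the law of the history. The history in turn determines that experiment's values of $\Phi$ at $v1$ and $v3$.

By Lemma 7.2, the blocks of proper ancestors of $v$ do not appear in the history. The blocks of all remaining nodes other than $v$ depend neither on the mark of $v$ nor on the main walk's choices. There are two kinds of flagged move.

*Case 1: $v$ is unmarked and the main walk moves to $v2$.* This has probability $1/8$. The planted block then starts at the endpoint of a fresh walk from $v2$, and none of its entries is deleted by time $\tau$. When $v$ is marked, the block of $v$ has exactly this description, with the same dependence on the marks below $v2$. Therefore the planted history in Case 1 has the same law as the plain history conditioned on $v$ being marked.

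Suppose that $G$ holds and $v2$ is flagged. The heights of $X$ and $X^+$ agree on $v1$. The first leaf of $v1$ has height zero and so is light. Thus

$$
\Phi_{X,Y^+}(v3)\ge\Phi_{X,Y^+}(v1)=\Phi_{X^+,Y^+}(v1)\ge0 .
$$

Choose a light leaf $x$ of $v3$ that attains $\Phi_{X,Y^+}(v3)$. The planted block covers $x$, so $H_{X^+}(x)=H_X(x)+1$. This height is at most $J$, because there is no mistake. Hence

$$
\Phi_{X^+,Y^+}(v3)>\Phi_{X^+,Y^+}(v1).
$$

The last inequality is a property of the planted history alone. The contribution of Case 1 to the left side of (4) is therefore at most

$$
\tfrac18\Pr[\Phi_{X,Y}(v3)>\Phi_{X,Y}(v1)\mid v\text{ marked}].
$$

When $v$ is marked, the main walk moves to $v1$, so this inequality forces a drop. Since $v$ is marked with probability $1/2$, the contribution is at most the plain probability that $v$ is marked and $\Phi_{X,Y}$ drops at this step.

*Case 2: $v$ is unmarked and the main walk moves to $v4$.* This also has probability $1/8$. The planted block starts after $\tau$. So the planted history has the law of the plain history conditioned on $v$ being unmarked, and the contribution of Case 2 is at most

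$$
\tfrac18\Pr[\Phi_{X,Y}(v3)<\Phi_{X,Y}(v1)\mid v\text{ unmarked}].
$$

In the plain experiment, the main walk's choice at an unmarked $v$ is independent of $(X,Y)$. The last expression thus equals the probability that $v$ is unmarked, the walk moves to $v3$, and $\Phi_{X,Y}(v3)<\Phi_{X,Y}(v1)$. This event forces a drop at an unmarked $v$.

The drops used in the two cases are disjoint events. Adding them proves (4). ∎

*Proof of Theorem 7.1.* For the first term we follow [9]. Let $g'=\lfloor g\rfloor+1$, and take $\lfloor T/g'\rfloor$ disjoint windows of $g'$ steps. On the stream that inserts $g'$ entries in one window and does nothing else, the first heavy answer falls in that window with probability at least $2/3$. By group privacy, this event has probability at least $\frac23e^{-\varepsilon g'}$ on the empty stream. The events for different windows are disjoint, so $\lfloor T/g'\rfloor\le\frac32e^{\varepsilon g'}$. It follows that $\varepsilon T\le\frac52e^{2\varepsilon g'}$, which gives $g=\Omega(\log(\varepsilon T)/\varepsilon)$ for large enough $C_0$.

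This also proves the theorem when $\varepsilon d<2^{600}$, since the second term is then a constant. Otherwise, set

$$
h=\big\lfloor\tfrac13\log(\varepsilon d)\big\rfloor\ge200,\qquad m=\Big\lfloor\frac h{100\varepsilon}\Big\rfloor\ge\frac h{200\varepsilon}.
$$

Then $2m4^h\le8^h/\varepsilon\le d\le T$. After padding with empty steps, both $X$ and $X^+$ lie in $\mathcal S(T,d)$.

Suppose that $J+1\le h/96$. Lemma 7.4 and Markov's inequality give

$$
\Pr[N(Y^+)\le h/32]\ge\frac23-\frac{32(J+1)}h\ge\frac13 .
$$

Now fix the marks and all walks. Then $\{y:N(y)\le h/32\}$ is a fixed set of outputs, and $X$ and $X^+$ differ in $m$ entries. Applying group privacy, averaging, and using Lemma 7.3 gives

$$
\Pr[N(Y^+)\le h/32]\le e^{\varepsilon m}e^{-h/50}\le e^{-h/100}\le e^{-2}<\frac13 .
$$

This is a contradiction. Hence $J>h/96-1\ge h/200$, and $g\ge mJ\ge h^2/(40000\,\varepsilon)$. ∎

**Remark.** Multiplicative error can greatly reduce the additive error of some private streaming problems [1]. Theorem 7.1 rules this out for fully dynamic counting under pure DP. Suppose that $c_t/F-\alpha\le\tilde c_t\le Fc_t+\alpha$ for all $t$ with probability at least $2/3$. Answering *heavy* when $\tilde c_t>\alpha$ gives a test with gap $2F\alpha$. So $F\alpha=\Omega(\log^2(\varepsilon T)/\varepsilon)$.

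### 7.2 From Tests to Frameworks

**Theorem 7.5.** *There is an absolute constant $C_1$, and for every $A\ge1$ there is a ratio $\rho>1$, such that the following holds. Let $\varepsilon\le1$, $T\ge C_1/\varepsilon^2$ and $0\le d<T$. Take two records with $\mathcal E(r_0)=\check\varepsilon=\varepsilon$ and $\mathcal E(r_1)=\hat\varepsilon=\rho\varepsilon$. Then there are a query $Q$ and a base mechanism $\mathcal M$ with the following property.*

*Suppose that an online $\mathcal E$-PrDP mechanism meets the guarantee of Theorem 6.1 on $\mathcal S(T,d)$ with $\beta=1/3$, with budget $\varepsilon_t/A$ in term II, and with $|D_t\setminus D'_t|\le k/\varepsilon_t$ in place of (3). Then*

$$
k=\Omega\big(\log T+\log^2(2+\varepsilon d)\big).
$$

*Proof.* Write $\Lambda=\log T+\log^2(2+\varepsilon d)$ and $\beta_0=1/(6K^2)$. Then $\beta_t\ge\beta_0$ for all $t$. In this proof, $c_t$ counts the copies of $r_0$ in $D_t$. Let $Q(D)=1$ if $r_0\in D$, and $Q(D)=0$ otherwise.

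Consider Algorithm 1 with parameters $(\hat\varepsilon/A,\beta_0)$, run on the $r_0$ entries. On $\mathcal S(T,d)$, Theorem 5.1 bounds the count at its light steps by a number

$$
g_0=O\left(\frac{A\log^3(2\rho)}{\rho}\right)\cdot\frac\Lambda\varepsilon .
$$

Here we used $K\le\log(2\rho)$ and $\log(2+\rho\varepsilon d)\le\log(2\rho)\log(2+\varepsilon d)$.

With budget $a\ge\hat\varepsilon/A$, the mechanism $\mathcal M$ runs this test and answers $1$ for heavy and $0$ for light. With a smaller budget it always answers $1$. In both cases it is $a$-DP.

Set $\mathrm{Err}_{\mathcal M}(S,t,a,\beta')=0$ if $S\in\mathcal S(T,d)$, $\beta'\ge\beta_0$, and one of the following holds:

- $c_t>g_0$;
- $c_t=0$ and $a\ge\hat\varepsilon/A$.

Set it to $1$ otherwise. This is a valid error bound, and it is non-increasing in $a$ and $\beta'$.

Now take any stream of $r_0$ entries in $\mathcal S(T-1,d)$. Give the assumed PrDP mechanism one permanent copy of $r_1$ in the first step, followed by this stream. With probability at least $2/3$ its guarantee holds at all times. Every substream $S'$ again lies in $\mathcal S(T,d)$, and we distinguish two situations.

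- If $c_t=0$, then $\varepsilon_t=\hat\varepsilon$ and $D'_t$ contains no $r_0$. Terms I and II both vanish, so $\widetilde Q_t=0$.
- If $c_t>g_0+k/\varepsilon$, then $D'_t$ contains more than $g_0$ copies of $r_0$. Both terms vanish again, so $\widetilde Q_t=1$.

Answering *light* exactly when $\widetilde Q_t=0$ is therefore an $\varepsilon$-DP test with gap $g_0+k/\varepsilon$. For large enough $C_1$, we have $\varepsilon(T-1)\ge C_0$ and $\log(\varepsilon(T-1))=\Omega(\log T)$. Theorem 7.1 gives $g_0+k/\varepsilon\ge c\Lambda/\varepsilon$ for an absolute constant $c>0$. Choose $\rho$, depending only on $A$, so that $g_0\le c\Lambda/(2\varepsilon)$. Then $k\ge c\Lambda/2$. ∎

In this construction $B_t$ is bounded by a constant, so the lower bound matches (3). Taking $\varepsilon=1/\rho$ also matches Corollary 6.2 and gives the last column of Table 1.

## 8 Conclusion & Future Work

The general reduction from PrDP to DP extends to fully dynamic data, with accuracy that follows the smallest budget currently present. In units of $1/\varepsilon_{\min}(D_t)$, the optimal number of omitted records on unit-rate streams is $\Theta(\log T)$ without deletions and $\Theta(\log^2T)$ with them. One algorithm attains both bounds and the range between them. Base mechanisms that certify their error need no omissions.

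Our optimality claims concern constant failure probability, and we have not optimized the constants in the lower bounds. We do not know whether the product $L_tB_t$ in (3) is necessary for very small $\beta$, or whether the factor $4$ in the budget can be reduced on long streams. Lemma 7.4 relies on the test being online, so the best gap for a test that sees the whole stream in advance also remains open.
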